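\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{teo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{flushleft}
{\Large\textbf{The exact scope of the posterior decomposition in survival models with multiple samples}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
Survival times from several related groups can be modelled by placing a joint prior on their cumulative hazards. Riva Palacio and Leisen showed that, for a vector of completely random measures with a regular L\'evy density and right-censored data, the posterior is an exponentially tilted prior plus independent jumps. We find all priors with a posterior of this kind. Among vectors of random measures without fixed atoms, the posterior is the tilted prior plus an independent nonnegative term if and only if the prior is infinitely divisible. The added term sits at the observed times if and only if the prior is completely random. A single observation is enough for necessity. Sufficiency needs no regularity and holds for interval-censored, aggregated and adaptively stopped data. We then determine how the jumps carry the deaths of one group into the hazard of another. For homogeneous completely random priors this gives a necessary and sufficient condition for consistency with arbitrarily unbalanced samples. Every Clayton L\'evy copula with infinite-activity margins violates it. We give a dependent prior with gamma margins that is efficient for all sample-size ratios.

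\section{Introduction}

When a treatment is given in $d$ hospitals, each hospital has its own survival curve, but the curves are related. A Bayesian nonparametric model expresses this through a vector of random measures $\mu=(\mu_1,\dots,\mu_d)$ on $(0,\infty)$. If individual $l$ belongs to group $g(l)$, the survival times satisfy
\begin{equation}\label{model}
\P[Y_1>t_1,\dots,Y_n>t_n\mid\mu]=\prod_{l=1}^n e^{-\mu_{g(l)}(0,t_l]},
\end{equation}
so they are \emph{partially exchangeable}. For $d=1$ and a completely random measure (CRM) this is the \emph{neutral to the right} model of \cite{doksum}. Its posterior under right censoring and in related counting process models was studied in \cite{fp,hjort,kim99}.

Epifani and Lijoi \cite{el} treated two groups. Riva Palacio and Leisen \cite{rl} treated any number of groups, using a \emph{vector of completely random measures} (VCRM). Their Theorem~1 concerns a VCRM with dependent entries and no deterministic part, whose L\'evy intensity has a density in the jump heights and is differentiable in time. It states that the posterior given right-censored data is the law of
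\begin{equation}\label{split}
\mu^\star+W,\qquad \mu^\star\text{ and }W\text{ independent},
\end{equation}
where $\mu^\star$ is the prior tilted by the numbers at risk and $W$ consists of jumps at the exact observations. This was extended to regression in \cite{rlg} and applied to restricted mean survival times in \cite{rll}. Mixture hazards \cite{dl,james,ln,clp} have posteriors of a similar form. The most general result that we know is due to Br\"uck \cite{bruck}. He obtains such a decomposition, given exactly observed samples, for infinitely divisible priors, in a framework that also allows vector-valued lifetimes.

All these results give sufficient conditions for \eqref{split}. Our main result, Theorem~\ref{main}, gives a necessary and sufficient one. If $\mu$ has no fixed atoms, then \eqref{split} holds exactly when $\mu$ is infinitely divisible, and $W$ is located at the observations exactly when $\mu$ is a VCRM. The theorem also replaces right censoring by any observation scheme in which the data reveal how long each individual was followed. Proposition~\ref{explicit} constructs $W$ for any mixture of exact, left-, right- and interval-censored data. Corollary~\ref{vcrm} recovers the theorem of \cite{rl} without its assumptions on the intensity. To our knowledge the two converses and the extension to general schemes are new.

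The term $W$ is also the channel through which the groups share information, since a death in one group adds a jump to every hazard. For one sample, Kim and Lee \cite{kl01,kl04} gave sufficient conditions for consistency and for the Bernstein--von Mises theorem, and showed that both can fail. The asymptotic behaviour of a regression model based on a VCRM is studied in \cite{rlg}. Theorem~\ref{asym} identifies the exact condition on the effects between samples, for every homogeneous L\'evy intensity and all ratios of sample sizes. It implies that consistency in unbalanced studies forces the small jumps of different groups to be asymptotically independent (Corollary~\ref{copula}).

Two ideas in the proofs are borrowed. For sufficiency in Theorem~\ref{main} we adapt the splitting of a Poisson process into extremal and sub-extremal points, due to Dombry and Eyi-Minko \cite{de} and used in \cite{bruck}. It is a form of the Markov property for stopping sets \cite{zuyev}. The converse is a survival analogue of the characterizations of infinite divisibility by size biasing and Palm measures, due to Steutel and to Kummer and Matthes; see \cite{agk,kallenberg}.

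Section~2 fixes the notation. Section~3 states the general results, and Section~4 applies them to three families of priors. The appendix contains the proofs.

\section{Preliminaries}

This section introduces the priors and the kinds of data that we consider.

\subsection{Vectors of random measures}

Let $\M$ be the standard Borel space of $d$-tuples $\eta=(\eta_1,\dots,\eta_d)$ of measures on $(0,\infty)$ that are finite on each $(0,t]$. For nonnegative functions $f=(f_1,\dots,f_d)$ write $\eta f=\sum_i\int f_i\,\dd\eta_i$. The unit vectors of $\mathbb R^d$ are $e_1,\dots,e_d$, and $|s|=\sum_i s_i$. As in \cite{rl}, the prior has no fixed atoms and the survival times are finite:
\begin{equation}\label{H}
\mu_i\{t\}=0\ \text{ a.s.}\quad\text{and}\quad \mu_i(0,\infty)=\infty\ \text{ a.s.},\qquad\text{for each $i$ and $t$}.\tag{H}
\end{equation}

\begin{defi}
A random element $\mu$ of $\M$ is \emph{infinitely divisible} if, for every $k$, it is distributed as a sum of $k$ i.i.d.\ random elements of $\M$. It is a VCRM if its values on disjoint Borel sets are independent random vectors.
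\end{defi}

By \cite[Theorem~3.20]{kallenberg}, $\mu$ is infinitely divisible if and only if
\begin{equation}\label{LK}
-\log\E\, e^{-\mu f}=\beta f+\int(1-e^{-\eta f})\,\nu(\dd\eta)
\end{equation}
for some $\beta\in\M$ and some measure $\nu$ on $\M\setminus\{0\}$ that integrates each $\min\{1,\eta_i(0,t]\}$. In that case $\mu$ is distributed as $\beta$ plus the sum of the points of a Poisson process with intensity $\nu$. We call $(\beta,\nu)$ the \emph{characteristics} of $\mu$. Under \eqref{H}, $\beta$ is diffuse and $\nu(\eta_i\{t\}>0)=0$ for all $i$ and $t$.

Under \eqref{H}, the VCRMs are the infinitely divisible vectors for which $\nu$ is carried by the measures $s\delta_x$, $s\in[0,\infty)^d$ \cite[Section~3.3]{kallenberg}. We can then write
\begin{equation}\label{disint}
\nu(\dd s,\dd x)=\rho_x(\dd s)\,\alpha(\dd x),\qquad \beta_i(\dd x)=\beta_i'(x)\,\alpha(\dd x),
\end{equation}
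with $\alpha$ diffuse and finite on bounded sets. For instance, one may take $\alpha(\dd x)=\sum_i\beta_i(\dd x)+\int\min\{1,|s|\}\,\nu(\dd s,\dd x)$.

\subsection{Observation schemes}

For $b\in[0,\infty)^n$ put $\eta[b]=\sum_l\eta_{g(l)}(0,b_l]$. Let $P_\eta$ be the product law on $(0,\infty]^n$ with $P_\eta(z_l>b_l\text{ for all }l)=e^{-\eta[b]}$. Then \eqref{model} says that $Y\mid\mu\sim P_\mu$. We say that $y,y'\in(0,\infty]^n$ \emph{agree up to} $b\in[0,\infty]^n$ if, for each $l$, either $y_l=y'_l$ or both exceed $b_l$.

\begin{defi}\label{scheme}
Let $\zeta$ be a random element independent of $(\mu,Y)$. An \emph{observation scheme} consists of data $D=\mathsf D(Y,\zeta)$ in a standard Borel space and a \emph{horizon} $b(D)\in[0,\infty]^n$. The maps $\mathsf D$ and $b$ are measurable, $b(D)$ is a.s.\ finite, and
\[
\mathsf D(y',\zeta)=\mathsf D(y,\zeta)\quad\text{whenever $y$ and $y'$ agree up to }b(\mathsf D(y,\zeta)).
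\]
\end{defi}

Thus the data do not depend on what happens to an individual after the end of its follow-up. For uncensored data $b_l=Y_l$. For right-censored data $b_l$ is the recorded time. For a death known only to lie in a bounded interval, $b_l$ is the right endpoint. The definition also covers studies stopped at the $k$-th death, and inspection or withdrawal times chosen from the past of all groups. Any further coarsening that retains the horizon is again a scheme, so deaths may be reported only as totals, without group labels, or with errors in their dates.

\begin{defi}\label{splits}
The posterior \emph{splits} for a scheme if one of its versions is the law of $\mu^\star+W$, where, given $D$,
\begin{enumerate}[(i)]
\item the law of $\mu^\star$ has density proportional to $e^{-\mu[b(D)]}$ with respect to the prior;
\item $W$ is a random element of $\M$, independent of $\mu^\star$, whose law depends measurably on $D$.
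\end{enumerate}
\end{defi}

The law in (i) is the posterior that would result if everybody had survived beyond the horizon.

\subsection{Homogeneous intensities and L\'evy copulas}

A VCRM is \emph{homogeneous} if $\beta=0$ and $\rho_x=\rho$ in \eqref{disint}. Its Laplace exponent is $\psi(\lambda)=\int(1-e^{-\langle\lambda,s\rangle})\rho(\dd s)$, and its tail integrals are
\[
U_i(x)=\rho(s_i>x),\qquad U_{ij}(x,y)=\rho(s_i>x,\ s_j>y).
\]
A L\'evy copula \cite{kt} expresses the joint tail integrals through the marginal ones. The Clayton family, with parameter $\theta>0$, gives $U_{ij}(x,y)=C_\theta(U_i(x),U_j(y))$, where $C_\theta(u,v)=(u^{-\theta}+v^{-\theta})^{-1/\theta}$.

\subsubsection{Working example}
The example of \cite{rl} combines the Clayton copula with $\sigma$-stable margins, $0<\sigma<1$:
\begin{equation}\label{work}
\rho(\dd s)\propto (s_1\cdots s_d)^{\sigma\theta-1}\big(s_1^{\sigma\theta}+\dots+s_d^{\sigma\theta}\big)^{-d-1/\theta}\,\dd s .
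\end{equation}
This density is homogeneous of degree $-d-\sigma$, so $\psi(c\lambda)=c^\sigma\psi(\lambda)$ for $c>0$.

\section{Main results}

To describe $W$ we attach to each Poisson point $\eta$ the vector $z$ of times at which it would kill the $n$ individuals. Given characteristics $(\beta,\nu)$, define on $\Omega=\M\times(0,\infty]^n$ the $\sigma$-finite measure
\[
\bar\nu(\dd\eta,\dd z)=\nu(\dd\eta)P_\eta(\dd z)+\sum_{l=1}^n\delta_0(\dd\eta)\,\beta_{g(l)}(\dd z_l)\prod_{l'\ne l}\delta_\infty(\dd z_{l'}).
\]
For finite $b$ let $A_b=\{(\eta,z): z_l\le b_l\text{ for some }l\}$. By \eqref{LK}, $\bar\nu(A_b)=-\log\E\, e^{-\mu[b]}<\infty$.

For a finite configuration $\chi$ of points of $\Omega$, let $S(\chi)$ be the sum of their first components and $y(\chi)$ the coordinatewise minimum of their second components. For the empty configuration these are $0$ and $(\infty,\dots,\infty)$. Put $D_\chi=\mathsf D(y(\chi),\zeta)$. We call $\chi$ \emph{admissible} if $b(D_\chi)$ is finite and all points of $\chi$ lie in $A_{b(D_\chi)}$.

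\begin{teo}\label{main}
Let $\mu$ be any random element of $\M$ satisfying \eqref{H}. The following are equivalent.
\begin{enumerate}[(a)]
\item $\mu$ is infinitely divisible.
\item The posterior splits for all sample sizes and every observation scheme.
\item For each $i$, the posterior splits for a single uncensored observation from group $i$.
\end{enumerate}
If they hold and $\mu$ has characteristics $(\beta,\nu)$, then:
\begin{enumerate}[i)]
\item Given $D$, the vector $\mu^\star$ is infinitely divisible with characteristics $\big(\beta,\ e^{-\eta[b(D)]}\nu(\dd\eta)\big)$.
\item $W$ is a finite sum of Poisson points. For measurable $F\ge0$, writing $\chi=\delta_{\omega_1}+\dots+\delta_{\omega_k}$,
\begin{equation}\label{joint}
\E F(D,W)=\sum_{k\ge0}\frac1{k!}\,\E\int_{\Omega^k}F\big(D_\chi,S(\chi)\big)\,\one\{\chi\text{ admissible}\}\,e^{-\bar\nu(A_{b(D_\chi)})}\,\bar\nu^{\otimes k}(\dd\omega).
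\end{equation}
\end{enumerate}
Finally, $\mu$ is a VCRM if and only if (c) holds with $W$ carried by the observed time.
\end{teo}

The theorem is proved in Appendix~\ref{pmain}. Note that (c) involves one observation at a time, and that no moments of $\mu$ are assumed.

\begin{remark}
The implication (c)$\Rightarrow$(a) fails if fixed atoms are allowed. We use a device of L\'evy \cite{levy}. Let $q(z)=z+z^2-\varepsilon z^3+z^4+z^5$, and let $p(z)$ be either $q(z)$ or $q(z)-q(z/e)$. For small $\varepsilon>0$ the polynomials $p^2$, $p^3$ and $p+p^2/2$ have nonnegative coefficients, and hence so does $e^p-1$. Thus $e^{q(z)-q(1)}$ is the generating function of a variable $X$. This variable is not infinitely divisible, because $q$ has a negative coefficient. Take $d=1$ and let $\mu$ be $X\delta_1$ plus Lebesgue measure on $(1,\infty)$. If $Y>1$, the posterior splits with $W=0$. If $Y=1$, the posterior generating function of $X$ is proportional to $e^{q(z/e)}\big(e^{q(z)-q(z/e)}-1\big)$, so it splits again.
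\end{remark}

\begin{remark}
The proof of (a)$\Rightarrow$(b), i) and ii) is unchanged if $\eta_{g(l)}$ is replaced throughout by $\sum_i c_{l,i}(x)\eta_i(\dd x)$, for given functions $c_{l,i}\geq0$ that are bounded on bounded sets. This covers delayed entry and regression models with known coefficients.
\end{remark}

Formula \eqref{joint} can be disintegrated explicitly for the usual kinds of censoring. Suppose that, for each $l$, $(0,\infty]$ is divided into a Borel set on which $Y_l$ is recorded exactly and countably many left-open, right-closed intervals on which only the interval is recorded. The divisions are fixed, or are drawn independently of $(\mu,Y)$ and conditioned on. The data then sort the individuals into three sets:
\[
Y_l=b_l\ \ (l\in\mathcal E),\qquad Y_l\in(a_l,b_l]\ \ (l\in\mathcal I),\qquad Y_l>b_l\ \ (l\in\mathcal C),
\]
with all $b_l$ finite. Put $a_l=b_l$ for $l\notin\mathcal I$.

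For nonempty $B\subset\mathcal E$, restrict $\bar\nu$ to the set where $z_B=(z_l)_{l\in B}$ is finite. Let $m_B$ be the image of this restriction under $z_B$, and let $q_B(t_B,\cdot)$ be the conditional law given $z_B=t_B$. For a partition $\Pi$ of $\mathcal E$, let $p_\Pi$ be the density of $\bigotimes_{B\in\Pi}m_B$ with respect to $m=\sum_\Pi\bigotimes_{B\in\Pi}m_B$. These objects always exist, because $m_B$ is finite on bounded sets. Let $q_B^\circ$ be the restriction of $q_B(b_B,\cdot)$ to $\{z_l>a_l\text{ for all }l\notin B\}$.

\begin{prop}\label{explicit}
Let $\mu$ be infinitely divisible and satisfy \eqref{H}. For almost all such data, $W$ is distributed as $S(\chi)$, where $\chi$ is built as follows.
\begin{enumerate}[1.]
\item Draw a partition $\Pi$ of $\mathcal E$ with probability proportional to $p_\Pi(b_{\mathcal E})\prod_{B\in\Pi}q_B^\circ(\Omega)$. Independently for each $B\in\Pi$, draw one point with law proportional to $q_B^\circ$.
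\item Add an independent Poisson process whose intensity is the restriction of $\bar\nu$ to $A_b\setminus A_a$.
\item Condition the joint outcome of steps 1 and 2 on the event that, for every $l\in\mathcal I$, some point has $z_l\le b_l$.
\end{enumerate}
\end{prop}

For a VCRM the partition is determined by the ties in the data. Let $R_i(x)$ be the number of individuals of group $i$ with $b_l\ge x$. Let $x_1,\dots,x_k$ be the distinct exact times, and let $N_{i,j}$ be the number of exact observations of group $i$ at $x_j$.

\begin{cor}\label{vcrm}
Let $\mu$ be any VCRM satisfying \eqref{H}, written as in \eqref{disint}. Then $\mu^\star$ is a VCRM with deterministic part $\beta$ and intensity $e^{-\langle R(x),s\rangle}\nu(\dd s,\dd x)$. The term $W$ consists of finitely many atoms, each at an exact time or in $\bigcup_{l\in\mathcal I}(a_l,b_l]$. If $\mathcal I=\emptyset$, then $W=\sum_jJ_j\delta_{x_j}$, where the $J_j$ are independent and the law of $J_j$ is proportional to
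\begin{equation}\label{jump}
\prod_{i=1}^d e^{-(R_i(x_j)-N_{i,j})s_i}(1-e^{-s_i})^{N_{i,j}}\,\rho_{x_j}(\dd s)+\sum_{i=1}^d\one\{N_{\cdot,j}=e_i\}\,\beta_i'(x_j)\,\delta_0(\dd s).
\end{equation}
\end{cor}

Both statements are proved in Appendix~\ref{pexplicit}. Theorem~1 of \cite{rl} is the case in which $\mathcal I=\emptyset$, $\beta=0$, $\alpha$ is Lebesgue measure and $\rho_x$ has a density.

\medskip
We next ask what the jumps \eqref{jump} do in large samples. From here on $\mu$ is a homogeneous VCRM satisfying \eqref{H}, and we use the version of the posterior given by Corollary~\ref{vcrm} with $\rho_x=\rho$. Nothing else is assumed about $\rho$. Define
\[
K_i(r)=\psi(r+e_i)-\psi(r),\qquad K_{ij}(r)=K_i(r)-K_i(r+e_j),\qquad M_{ij}(r)=\frac{r_iK_{ij}(r)}{K_i(r)} .
\]
By \eqref{H}, $K_i>0$. An untied death in group $i$, with $r$ the numbers of other individuals at risk, produces a jump $J$ with law $e^{-\langle r,s\rangle}(1-e^{-s_i})\rho(\dd s)/K_i(r)$. Its $j$-th coordinate satisfies
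\begin{equation}\label{moments}
\E(1-e^{-J^{(j)}})=\frac{M_{ij}(r)}{r_i},\qquad \E\, e^{-uJ^{(j)}}=\frac{K_i(r+ue_j)}{K_i(r)}\quad(u\geq -r_j).
\end{equation}
So $M_{ij}$ is the factor by which an empirical hazard increment of group $i$ is passed on to group $j$.

A \emph{design} is a sequence of vectors $(n_1,\dots,n_d)$ of positive integers with $\min_in_i\to\infty$. Two designs $(n_i)$ and $(r_i)$ are \emph{comparable} if each $r_i/n_i$ stays bounded away from $0$ and $\infty$. We consider classes of designs that are closed under comparability. Examples are the class of all designs and the class of \emph{balanced} designs, in which all ratios $n_i/n_j$ are bounded.

In a \emph{sampling model}, group $i$ has i.i.d.\ lifetimes with a continuous distribution and cumulative hazard $\Lambda_i$, and i.i.d.\ right-censoring times. All these variables are independent. Let $H_i(x)$ be the probability that an individual of group $i$ is at risk at time $x$. The model includes a time $\tau$ with $\min_iH_i(\tau)>0$. Let $\hat\Lambda_i$ be the Nelson--Aalen estimator and $V_i(t)=\int_0^t\dd\Lambda_i/H_i$.

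For $0\le\gamma<1/2$, we say that \emph{property} $(\mathrm P_\gamma)$ holds along a design if, in every sampling model and for all $\varepsilon>0$,
\[
\P\Big[\max_j\ n_j^\gamma\sup_{t\le\tau}|\mu_j(0,t]-\Lambda_j(t)|>\varepsilon\ \Big|\ D\Big]\to0\quad\text{in probability}.
\]
Thus $(\mathrm P_0)$ is consistency. Property $(\mathrm P_{1/2})$ is the Bernstein--von Mises theorem: in every sampling model, the posterior law of $\big(\sqrt{n_j}\,(\mu_j(0,\cdot]-\hat\Lambda_j)\big)_{j}$ on $[0,\tau]$ converges weakly in the Skorokhod topology, in probability, to that of $(B_j\circ V_j)_j$, for independent Brownian motions $B_j$.

\begin{teo}\label{asym}
Let $\mathcal N$ be a class of designs closed under comparability. All properties and limits below are meant along every design in $\mathcal N$.
\begin{enumerate}[i)]
\item The posterior is consistent if and only if the matrix $M(r)$ tends to the identity.
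\item Let $0<\gamma\le1/2$. The condition
\begin{equation}\label{cross}
r_j^\gamma M_{ij}(r)\to0\qquad\text{for all }i\ne j
\end{equation}
is necessary for $(\mathrm P_\gamma)$. It is also sufficient if $r_j^\gamma\{|M_{jj}(r)-1|+K_j(r)\}\to0$ for all $j$.
\end{enumerate}
\end{teo}

The proof is in Appendix~\ref{pasym}. When all designs are allowed, the criterion severely restricts the dependence structure.

\begin{cor}\label{copula}
Suppose that the posterior is consistent along all designs, and that $U_i(0+)=U_j(0+)=\infty$ for some $i\ne j$. Then
\[
U_{ij}(x,y)=o\big(U_i(x)+U_j(y)\big)\qquad\text{as }x,y\downarrow0 .
\]
In particular, for $d\geq2$, no Clayton L\'evy copula is consistent along all designs, whatever the value of $\theta$ and whatever the continuous, unbounded marginal tail integrals.
\end{cor}

See Appendix~\ref{pcopula} for the proof.

\section{Applications}

We examine three families of priors with fixed hyperparameters. The proofs are in Appendix~\ref{papp}. The first family contains the working example \eqref{work}. Its posterior concentrates, but at the wrong curves.

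\begin{prop}\label{stable}
Let $\psi(c\lambda)=c^\sigma\psi(\lambda)$ for all $c>0$, with $0<\sigma<1$, and let $n_i/\sum_kn_k\to p_i>0$. Put $y_i(x)=p_iH_i(x)$. In every sampling model, the posterior of $\mu_j(0,\cdot]$ concentrates, uniformly on $[0,\tau]$, at
\[
\Lambda_j^\infty(t)=\sum_{i=1}^d\int_0^tM_{ij}^\infty(y(x))\,\dd\Lambda_i(x),\qquad M^\infty_{ij}(y)=-\frac{y_i\,\partial_i\partial_j\psi(y)}{\partial_i\psi(y)} .
\]
Moreover $\sum_jy_j\,\dd\Lambda_j^\infty=(1-\sigma)\sum_jy_j\,\dd\Lambda_j$. Hence $\Lambda^\infty\ne\Lambda$ unless all the hazards vanish on $[0,\tau]$.
\end{prop}

For instance, take \eqref{work} with groups of equal size, a common survival function $S_0$ and a common censoring law. By symmetry, the posterior of each survival function concentrates at $S_0^{1-\sigma}$.

Gamma margins, with L\'evy density $e^{-s}/s$, remove this defect in balanced studies, but convergence is very slow.

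\begin{prop}\label{gammaclayton}
Let $d=2$, and let $\rho$ have gamma margins and a Clayton L\'evy copula. The posterior is consistent along balanced designs, but not along all designs. For every $\gamma\in(0,1/2]$, property $(\mathrm P_\gamma)$ fails along some balanced design.
\end{prop}

The same margins can be coupled so that no such loss occurs. Let $d\ge2$, $v(\lambda)=\lambda/(2+\lambda)$ and $0<w\le1/(d-1)$, and set
\begin{equation}\label{good}
\psi(\lambda)=\sum_i\log(1+\lambda_i)-w\sum_{i<j}v(\lambda_i)v(\lambda_j).
\end{equation}

\begin{prop}\label{efficient}
Formula \eqref{good} is the Laplace exponent of a VCRM with gamma margins, and its posterior satisfies the Bernstein--von Mises theorem along all designs. If instead $d=2$, $n_2=0$ and $n_1\to\infty$, then for $t\le\tau$ and $\lambda>0$, in probability,
\[
-\log\E\big[e^{-\lambda\mu_2(0,t]}\mid D\big]\to\alpha(0,t]\,\{\log(1+\lambda)-wv(\lambda)\}+2w\,v(\lambda)\,\Lambda_1(t).
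\]
\end{prop}

The last term shows that this prior does share information: a group without data learns from the hazard of a large group. Once a group has many observations of its own, its hazard is estimated efficiently, however much larger the other groups are.

\section*{Appendix}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection{Proof of Theorem \ref{main}}\label{pmain}

\paragraph{(a) implies (b), i) and ii).}
Let $\Phi$ be a Poisson process on $\Omega$ with intensity $\bar\nu$, independent of $\zeta$. Almost surely $\Phi(A_b)<\infty$ for all finite $b$. Let $\mu$ be $\beta$ plus the sum of the first components of $\Phi$. Let $Y$ be the coordinatewise infimum of the second components, which is attained wherever it is finite. Given the nonzero first components $\eta^{(k)}$, the event $\{Y_l>b_l\text{ for all }l\}=\{\Phi(A_b)=0\}$ has probability $e^{-\beta[b]}\prod_ke^{-\eta^{(k)}[b]}=e^{-\mu[b]}$. So $(\mu,Y)$ has the joint law of the model.

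Let $\Phi^+$ be the restriction of $\Phi$ to $A_{b(D)}$, and let $\Phi^-=\Phi-\Phi^+$. We claim that a finite subconfiguration $\chi$ of $\Phi$ equals $\Phi^+$ if and only if
\begin{equation}\label{stop}
\chi\text{ is admissible}\quad\text{and}\quad(\Phi-\chi)(A_{b(D_\chi)})=0 .
\end{equation}
Indeed, $Y$ and $y(\Phi^+)$ agree up to $b(D)$. By Definition~\ref{scheme}, $D_{\Phi^+}=D$, so $\Phi^+$ satisfies \eqref{stop}. Conversely, \eqref{stop} implies that $y(\chi)$ and $Y$ agree up to $b(D_\chi)$. Hence $D=D_\chi$, and \eqref{stop} then says that $\chi=\Phi^+$.

The multivariate Mecke equation \cite[Chapter~4]{lp} states that, for measurable $T\ge0$,
\[
\E\sum T\Big(\omega,\Phi-\sum_{j\leq k}\delta_{\omega_j}\Big)=\int\E\,T(\omega,\Phi)\,\bar\nu^{\otimes k}(\dd\omega),
\]
where the outer sum runs over the ordered selections $\omega$ of $k$ points of $\Phi$ without replacement. Let $G\ge0$ be measurable, and put $\bar G(b)=\E\, G(\Phi|_{A_b^c})$ for deterministic $b$. Since the restrictions of $\Phi$ to $A_b$ and $A_b^c$ are independent,
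\[
\E\big[\one\{\Phi(A_b)=0\}\,G(\Phi)\big]=e^{-\bar\nu(A_b)}\bar G(b).
\]
Summing the indicator of \eqref{stop} over all finite subconfigurations and applying the Mecke equation gives
\[
\E\big[F(D,S(\Phi^+))G(\Phi^-)\big]=\sum_{k\geq0}\frac1{k!}\,\E\int F(D_\chi,S(\chi))\,\one\{\chi\text{ admissible}\}\,e^{-\bar\nu(A_{b(D_\chi)})}\bar G(b(D_\chi))\,\bar\nu^{\otimes k}(\dd\omega).
\]
Put $W=S(\Phi^+)$. The case $G=1$ is \eqref{joint}. Using that case, the right-hand side for general $G$ equals $\E[F(D,W)\bar G(b(D))]$. Hence, given $(D,W)$, the process $\Phi^-$ is Poisson with intensity $\bar\nu$ restricted to $A_{b(D)}^c$.

Let $\mu^\star$ be $\beta$ plus the sum of the first components of $\Phi^-$. Then $\mu=\mu^\star+W$, and the two terms are independent given $D$. Statement i) holds because $P_\eta(z_l>b_l\text{ for all }l)=e^{-\eta[b]}$. Finally, \eqref{LK} gives
\[
-\log\frac{\E\, e^{-\mu f-\mu[b]}}{\E\, e^{-\mu[b]}}=\beta f+\int(1-e^{-\eta f})\,e^{-\eta[b]}\,\nu(\dd\eta),
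\]
so $\mu^\star$ has the tilted law required in Definition~\ref{splits}.

\paragraph{(b) implies (c).}
By \eqref{H}, $Y_1$ is a.s.\ finite, so $D=b(D)=Y_1$ is an observation scheme.

\paragraph{(c) implies (a).}
Let $f$ range over nonnegative bounded functions with bounded support, so that $\Psi(f)=-\log\E\, e^{-\mu f}$ is finite. Put $h_{i,t}=e_i\one_{(0,t]}$.

\emph{Step 1: increments of $\Psi$ are Laplace functionals.} Fix $i$. Let $Y$ be one observation from group $i$, and let $\pi_i(x,\cdot)$ be the law of $W$ given $Y=x$. The function
\[
G_f(t)=\E\big[e^{-\mu f};\,Y>t\big]=e^{-\Psi(f+h_{i,t})},\qquad t\ge0,
\]
is positive and nonincreasing. It is continuous because $\mu$ has no fixed atoms. The law of $Y$ is $-\dd G_0$, and the tilted prior with horizon $x$ has Laplace functional $G_f(x)/G_0(x)$. So (c) gives the identity of measures
\[
-\dd G_f(x)=\frac{G_f(x)}{G_0(x)}\Big(\int e^{-\eta f}\,\pi_i(x,\dd\eta)\Big)\big(-\dd G_0(x)\big).
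\]
Put $\Gamma_i=-\log G_0$. Divide by $G_f(x)$ and use the chain rule for continuous functions of bounded variation. This yields
\begin{equation}\label{incr}
\Psi(f+h_{i,t})-\Psi(f)=\int e^{-\eta f}\kappa_{i,t}(\dd\eta),\qquad \kappa_{i,t}=\int_0^t\pi_i(x,\cdot)\,\dd\Gamma_i(x).
\end{equation}
The measure $\kappa_{i,t}$ is finite and does not depend on $f$.

\emph{Step 2: removing a Poisson part.} Fix $\tau$ and let $h=\sum_ih_{i,\tau}$. Applying \eqref{incr} for $i=1,\dots,d$ in turn gives
\[
\Psi(f+h)-\Psi(f)=\int e^{-\eta f}\kappa(\dd\eta),\qquad \kappa(\dd\eta)=\sum_ie^{-\sum_{j<i}\eta_j(0,\tau]}\,\kappa_{i,\tau}(\dd\eta).
\]
Let $\E_k$ denote expectation under the prior tilted by $e^{-k\mu h}$, and put
\[
\Psi_k(f)=-\log\E_k\,e^{-\mu f}=\Psi(f+kh)-\Psi(kh).
\]
Then
\[
\Psi_k(f)-\Psi_{k+1}(f)=\int(1-e^{-\eta f})\,e^{-k\eta h}\,\kappa(\dd\eta).
\]
If $f$ is supported in $(0,\tau]$, the integrand vanishes where $\eta h=0$. Summing over $k\geq0$, we obtain for such $f$
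\begin{equation}\label{peel}
\Psi(f)=\lim_{k\to\infty}\Psi_k(f)+\int(1-e^{-\eta f})\,\nu_\tau(\dd\eta),\qquad \nu_\tau(\dd\eta)=\frac{\one\{\eta h>0\}}{1-e^{-\eta h}}\,\kappa(\dd\eta).
\end{equation}
Since $\kappa$ is finite, $\nu_\tau$ integrates $\min\{1,\eta h\}$.

\emph{Step 3: what remains is deterministic.} Define finite measures on $(0,\tau]$ by
\[
\beta_i(\dd x)=\pi_i(x,\{\eta:\eta h=0\})\,\dd\Gamma_i(x).
\]
Let $t\le\tau$ and $X=\mu_i(0,t]$. By \eqref{incr} and dominated convergence, as $k\to\infty$,
\begin{align*}
-\log\E_k\,e^{-X}&=\int e^{-k\eta h}\,\kappa_{i,t}(\dd\eta)\to\beta_i(0,t],\\
-\log\E_k\,e^{-2X}+\log\E_k\,e^{-X}&=\int e^{-k\eta h-\eta_i(0,t]}\,\kappa_{i,t}(\dd\eta)\to\beta_i(0,t].
\end{align*}
So the variance of $e^{-X}$ under $\E_k$ tends to zero, and the law of $X$ converges to the point mass at $\beta_i(0,t]$. It follows that $\Psi_k(f)\to\beta f$ for every step function $f$ built from intervals $(t,t']\subset(0,\tau]$.

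Such functions determine the law of the restriction of $\mu$ to $(0,\tau]$. By \eqref{peel} and \eqref{LK}, this restriction is infinitely divisible. Its $k$-th convolution root has Laplace functional $e^{-\Psi/k}$, so the roots are consistent as $\tau$ varies. By Kolmogorov's extension theorem they define a $k$-th root of $\mu$. This proves (a).

\paragraph{The last assertion.}
Suppose that (c) holds and that, for almost every observed time $x$, the law $\pi_i(x,\cdot)$ is carried by the measures $s\delta_x$. Then each $\nu_\tau$ is carried by measures with a single location, so $\mu$ is a VCRM. The converse is the case $n=1$ of Corollary~\ref{vcrm}, whose proof uses only the first part of this one. \qed

\subsection{Proofs of Proposition \ref{explicit} and Corollary \ref{vcrm}}\label{pexplicit}

\begin{proof}[Proof of Proposition \ref{explicit}]
There are countably many choices for the sets $\mathcal E,\mathcal I,\mathcal C$ and the recorded intervals. Fix one, so that only $t=b_{\mathcal E}$ varies. By \eqref{H}, $\bar\nu(z_l=x)=0$ for each finite $x$. Hence, for $\bar\nu^{\otimes k}$-almost every configuration, no two points share a finite $l$-th coordinate.

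Consider such a configuration that is admissible and produces the chosen data. For each $l\in\mathcal E$, exactly one point has $z_l=t_l$. Grouping the indices by this point gives a partition $\Pi$ of $\mathcal E$. The point attached to a block $B$ has $z_B=t_B$, and $z_l>a_l$ for $l\notin B$. All other points lie in $A_b\setminus A_a$, and the event of step~3 occurs. Conversely, every configuration of this form is admissible and produces the chosen data.

If there are $j$ other points, then $k=|\Pi|+j$, and the blocks can be assigned to the $k$ labels in $k!/j!$ ways. So the measure on configurations in \eqref{joint} disintegrates over $t$ as
\[
m(\dd t)\;e^{-\bar\nu(A_b)}\Big(\sum_\Pi p_\Pi(t)\bigotimes_{B\in\Pi}q_B^\circ\Big)\otimes\Big(\sum_{j\ge0}\frac1{j!}\big(\bar\nu|_{A_b\setminus A_a}\big)^{\otimes j}\Big),
\]
restricted to the event of step~3. For fixed $t$, the two brackets are proportional to the laws in steps 1 and 2. The total mass of the restriction is the density of the data with respect to $m$, so it is positive for almost all data. Normalizing proves the claim.
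\end{proof}

\begin{proof}[Proof of Corollary \ref{vcrm}]
For $\eta=s\delta_x$ we have $\eta[b]=\langle R(x),s\rangle$, which gives the law of $\mu^\star$. Under $P_\eta$, the coordinate $z_l$ equals $x$ with probability $1-e^{-s_{g(l)}}$ and is infinite otherwise. This gives the locations of the atoms of $W$. It also shows that $m_B$ is the image under $x\mapsto(x,\dots,x)$ of the diffuse measure
\[
\Big\{\int\prod_{l\in B}(1-e^{-s_{g(l)}})\,\rho_x(\dd s)+\sum_l\one\{B=\{l\}\}\,\beta'_{g(l)}(x)\Big\}\,\alpha(\dd x).
\]
So $\bigotimes_{B\in\Pi}m_B$ is carried by the vectors whose pattern of ties is exactly $\Pi$, and step~1 selects the observed pattern.

Let $\mathcal I=\emptyset$, so that steps 2 and 3 have no effect, and let $B$ be the block at $x_j$. For $l\notin B$, the constraint $z_l>a_l$ is automatic if $a_l<x_j$ and has probability $e^{-s_{g(l)}}$ otherwise. In group $i$, the second case applies to $R_i(x_j)-N_{i,j}$ indices. This gives \eqref{jump}.
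\end{proof}

\subsection{Proof of Theorem \ref{asym}}\label{pasym}

We treat $0\le\gamma\le1/2$ together. By dominated convergence, $K_j(r)\to0$ along every design. So for $\gamma=0$ the sufficient conditions in ii) reduce to the condition in i).

A limit that holds along all designs comparable with $(n_i)$ holds uniformly on the integer boxes $\{r:cn_i\le r_i\le Cn_i\text{ for all }i\}$, as one sees by choosing the worst point of each box.

\paragraph{Sufficiency.}
Let $\mathcal D_i$ be the set of observed death times of group $i$ in $(0,\tau]$. Almost surely no two deaths are tied. For $x\in\mathcal D_i$ put $r(x)=R(x)-e_i$, and let $J_x$ be the jump at $x$. For some $c>0$, with probability tending to one, $R(\tau)$ and all the $r(x)$ lie in the box with constants $c$ and $C=1$. We work on that event. Write
\[
\mu_j(0,t]=\mu_j^\star(0,t]+X_j(t)+Z_j(t),\qquad X_j(t)=\sum_{i\ne j}\ \sum_{x\in\mathcal D_i,\,x\le t}J_x^{(j)},\qquad Z_j(t)=\sum_{x\in\mathcal D_j,\,x\le t}J_x^{(j)} .
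\]
Put $L=n_j^\gamma\geq1$. The function $1-e^{-s}$ is subadditive, and $1-e^{-Ls}\le L(1-e^{-s})$. With Corollary~\ref{vcrm} and \eqref{moments}, this gives
\begin{align}
\E\big[1-e^{-L\mu_j^\star(0,\tau]}\mid D\big]&\le L\,\alpha(0,\tau]\,K_j(R(\tau))\to0,\label{star}\\
\E\big[1-e^{-LX_j(\tau)}\mid D\big]&\le L\sum_{i\ne j}\sum_{x\in\mathcal D_i}\frac{M_{ij}(r(x))}{cn_i}\to0 .\notag
\end{align}
So only the $Z_j$ matter. They are independent given $D$, because they involve different jumps.

Let $r$ be a design in $\mathcal N$, and let $k$ be integers with $k/r_j\to u>-1$. The ratio $K_j(r+ke_j)/K_j(r)$ is a product of factors $1-M_{jj}(r+me_j)/(r_j+m)$, or of their inverses if $k<0$. Since $M_{jj}\to1$ uniformly on boxes, the ratio tends to $1/(1+u)$. By \eqref{moments} and monotonicity in $u$, for a death in group $j$ the Laplace transform of $r_jJ^{(j)}$ converges on $(-1,\infty)$ to that of the standard exponential law. Hence all its moments converge, uniformly on boxes.

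Using \eqref{moments} again and $0\le s-(1-e^{-s})\le s^2/2$, we get, uniformly in $x\in\mathcal D_j$,
\[
\E[J_x^{(j)}\mid D]=\frac1{R_j(x)}+o(n_j^{-1-\gamma}),\qquad \operatorname{Var}[J_x^{(j)}\mid D]=\frac{1+o(1)}{R_j(x)^2},\qquad \E[(J_x^{(j)})^4\mid D]=O(n_j^{-4}).
\]
Therefore $\E[Z_j\mid D]=\hat\Lambda_j+o(n_j^{-\gamma})$ uniformly on $[0,\tau]$. By Kolmogorov's inequality, $Z_j-\E[Z_j\mid D]$ is uniformly $O_P(n_j^{-1/2})$. It is classical that $\sup_{t\le\tau}|\hat\Lambda_j(t)-\Lambda_j(t)|=O_P(n_j^{-1/2})$ \cite[Section~IV.1]{abgk}. This proves $(\mathrm P_\gamma)$ for $\gamma<1/2$.

Now let $\gamma=1/2$. The Glivenko--Cantelli theorem and the law of large numbers give, in probability and for bounded measurable $F$,
\begin{equation}\label{lln}
\sup_{x\le\tau}\Big|\frac{R_i(x)}{n_i}-H_i(x)\Big|\to0,\qquad \frac1{n_i}\sum_{x\in\mathcal D_i,\,x\le t}F(x)\to\int_0^tFH_i\,\dd\Lambda_i .
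\end{equation}
Given $D$, the process $\sqrt{n_j}\,(Z_j-\E[Z_j\mid D])$ is a partial sum process of independent centred variables. By \eqref{lln}, its variance function tends to the continuous function $V_j$. The fourth moments of its summands add up to $O(1/n_j)$, so Lyapunov's condition holds. The functional central limit theorem \cite[Section~II.5]{abgk}, applied along subsequences on which these statements hold almost surely, gives convergence to $B_j\circ V_j$. With the independence of the $Z_j$, this proves $(\mathrm P_{1/2})$.

\paragraph{Necessity.}
Assume $(\mathrm P_\gamma)$, which implies consistency. Fix $i$ and use the following sampling model, with $\tau=1$ and no censoring on $[0,1]$. The lifetimes of group $i$ are standard exponential. Those of the other groups are one plus a standard exponential.

For a design $r\in\mathcal N$, let $r^{(m)}$ be $r$ with its $i$-th coordinate replaced by $m$. Put $k(m)=K_i(r^{(m)})$ for real $m\ge0$. Being a Laplace transform, $k$ is decreasing and log-convex. Let $N(t)$ be the number of deaths up to time $t\le1$, so that $N(t)/r_i\to1-e^{-t}$. At these deaths, $r(x)$ runs through $r^{(m)}$ for $m=r_i-1,\dots,r_i-N(t)$.

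\emph{Diagonal entries.} By \eqref{star} with $L=1$, $\mu_i^\star(0,1]\to0$. Consistency then gives $Z_i(t)\to t$. The factors given by \eqref{moments} telescope, so
\[
\E\big[e^{-Z_i(t)}\mid D\big]=\frac{k(r_i)}{k(r_i-N(t))}\to e^{-t}\quad\text{in probability}.
\]
By monotonicity, the concave functions $\varphi(y)=\log\{k(r_i)/k(yr_i)\}$ converge to $\log y$ on $(e^{-1},1)$. Concavity forces their difference quotients over shrinking intervals to converge to the derivative of the limit. In particular $r_i\{\varphi(1/2+1/r_i)-\varphi(1/2)\}\to2$. When $r_i=2m$, this reads
\[
-m\log\big\{1-M_{ii}(r^{(m)})/m\big\}\to1 .
\]
Doubling the $i$-th coordinate of a design in $\mathcal N$ gives a design in $\mathcal N$. Hence $M_{ii}\to1$ along every design in $\mathcal N$.

\emph{Off-diagonal entries.} Let $j\ne i$, $r\in\mathcal N$ and $L=\lceil r_j^\gamma\rceil$. Use the same sampling model with the comparable design $r-(L-1)e_j$. On $[0,1]$ we have $\Lambda_j=\hat\Lambda_j=V_j=0$. So $(\mathrm P_\gamma)$ gives $L\mu_j(0,1]\to0$, and therefore
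\begin{equation}\label{prod}
\E\big[e^{-LX_j(1)}\mid D\big]=\prod_{m=r_i-N(1)}^{r_i-1}\frac{K_i(r^{(m)}+e_j)}{K_i(r^{(m)}-(L-1)e_j)}\to1\quad\text{in probability}.
\end{equation}
Since $K_i$ is log-convex in its $j$-th argument, the $m$-th factor is at most $\{1-K_{ij}(r^{(m)})/k(m)\}^L$.

As $1-e^{-1}>1/2$, with probability tending to one the product includes all $m$ with $r_i/2\le m\le r_i-1$. For these $m$ we have $K_{ij}(r^{(m)})\ge K_{ij}(r)$, because $K_{ij}$ is also a Laplace transform. Moreover $k(m)\le3K_i(r)$ eventually, because $\varphi(1/2)\to-\log2$. So the product is at most
\[
\exp\big\{-L\,\lfloor r_i/2\rfloor\,M_{ij}(r)/(3r_i)\big\}.
\]
By \eqref{prod}, $LM_{ij}(r)\to0$, which is \eqref{cross}. \qed

\subsection{Proof of Corollary \ref{copula}}\label{pcopula}

Fix $0<\varepsilon<1/(4e)$. By Theorem~\ref{asym}, there is an integer $m\ge1$ such that $M(r)$ is entrywise within $\varepsilon$ of the identity at all integer points with $\min_kr_k\ge m$. Let $\mathbf m=(m,\dots,m)$ and $\psi_i(p)=\psi(pe_i)$. Put
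\[
F(k)=K_i(\mathbf m+ke_i)=\int e^{-m|s|-ks_i}(1-e^{-s_i})\,\rho(\dd s).
\]
Summing the geometric series gives $\sum_{k=0}^{p-1}F(k)\le\psi_i(p)$ for integers $p\geq1$. Below, the $O(1)$ terms may depend on $\varepsilon$.

We first compare $\psi_i$ with $U_i$. From $M_{ii}\ge1-\varepsilon$ we get
\[
(m+k+1)F(k+1)-(m+k)F(k)\le\varepsilon F(k),
\]
and hence $pF(p)\le\varepsilon\psi_i(p)+O(1)$. If $s_i\le1/p$, then
\[
1-e^{-ps_i}\le(1-e^{-m|s|})+2e\,p\,e^{-m|s|-ps_i}(1-e^{-s_i}).
\]
Integrating gives $\psi_i(p)\le U_i(1/p)+\psi(\mathbf m)+2e\,pF(p)$. As $2e\varepsilon<1/2$, it follows that
\begin{equation}\label{psiU}
\psi_i(p)\le2U_i(1/p)+O(1).
\end{equation}
The same bound holds for $j$.

Next, for positive integers $p$ and $q$,
\[
\int e^{-m|s|}(1-e^{-ps_i})(1-e^{-qs_j})\,\rho(\dd s)=\sum_{k=0}^{p-1}\sum_{l=0}^{q-1}K_{ij}(\mathbf m+ke_i+le_j).
\]
Since $M_{ij}\le\varepsilon$, the $(k,l)$ term is at most $\varepsilon F(k)/(m+k)$. So the terms with $l\le k$ contribute at most $\varepsilon\psi_i(p)$. Since $K_{ij}=K_{ji}$ and $M_{ji}\le\varepsilon$, the other terms contribute at most $\varepsilon\psi_j(q)$. Dropping the factor $e^{-m|s|}$ increases the integral by at most $\psi(\mathbf m)$.

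For $x,y\leq1$ take $p=\lfloor1/x\rfloor$ and $q=\lfloor1/y\rfloor$, so that $px$ and $qy$ lie in $[1/2,1]$. With \eqref{psiU} we obtain
\[
(1-e^{-1/2})^2\,U_{ij}(x,y)\le2\varepsilon\{U_i(x)+U_j(y)\}+O(1).
\]
The tail integrals are unbounded and $\varepsilon$ is arbitrary, so the first claim follows. For the Clayton copula, choose $x$ and $y$ with $U_i(x)=U_j(y)=u\to\infty$. Then $U_{ij}(x,y)=2^{-1/\theta}u$, which is not $o(u)$. \qed

\subsection{Proofs of Propositions \ref{stable}, \ref{gammaclayton} and \ref{efficient}}\label{papp}

\begin{proof}[Proof of Proposition \ref{stable}]
We have
\[
K_i(r)=\int_0^1\partial_i\psi(r+ue_i)\,\dd u,\qquad K_{ij}(r)=-\int_0^1\!\!\int_0^1\partial_i\partial_j\psi(r+ue_i+u'e_j)\,\dd u\,\dd u'.
\]
On $(0,\infty)^d$ these derivatives are continuous and homogeneous of degrees $\sigma-1$ and $\sigma-2$, and $\partial_i\psi>0$. So $M(r)-M^\infty(r/\sum_kn_k)\to0$ uniformly on boxes. For $u\in\{1,2\}$, formula \eqref{moments} and the bound \eqref{star} with $L=u$ give
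\[
\E\big[e^{-u\mu_j(0,t]}\mid D\big]=(1+o_P(1))\prod_{i=1}^d\ \prod_{x\in\mathcal D_i,\,x\le t}\ \prod_{q=0}^{u-1}\Big\{1-\frac{M_{ij}(r(x)+qe_j)}{r_i(x)+q\one\{i=j\}}\Big\}.
\]
By \eqref{lln}, this tends to $e^{-u\Lambda_j^\infty(t)}$ in probability. So the posterior variance of $e^{-\mu_j(0,t]}$ tends to zero, and $\mu_j(0,t]$ concentrates at $\Lambda_j^\infty(t)$. The convergence is uniform in $t$, because the paths are monotone and the limit is continuous. Finally, Euler's identity for $\partial_i\psi$ gives $\sum_jy_jM_{ij}^\infty(y)=(1-\sigma)y_i$, which yields the last formula.
\end{proof}

\begin{proof}[Proof of Proposition \ref{gammaclayton}]
Failure of consistency along some design follows from Corollary~\ref{copula}.

Let $r$ be a balanced design, and let $U$ be the common tail integral, so that $U(s)\sim\log(1/s)$ as $s\downarrow0$. Under $\rho$, the conditional probability of $\{s_2>z\}$ given $s_1$ is
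\[
\partial_1C_\theta(U(s_1),U(z))=\big\{1+(U(s_1)/U(z))^\theta\big\}^{-1-1/\theta}.
\]
For $s_1=x_1/r_1$ and $z=x_2/r_2$, it tends to $2^{-1-1/\theta}$ for all $x_1,x_2>0$. So the conditional law of $r_2s_2$ converges to a law on $\{0,\infty\}$ with mass $c=1-2^{-1-1/\theta}$ at $0$. Substitute $s_1=x_1/r_1$ in the integrals defining $K_1$, $K_{11}$ and $K_{12}$. Dominated convergence, with bound $(1+x_1)e^{-x_1}$, gives
\[
r_1K_1(r)\to c,\qquad r_1^2K_{11}(r)\to c,\qquad r_1r_2K_{12}(r)\to0 .
\]
By symmetry $M(r)$ tends to the identity, so the posterior is consistent along balanced designs.

The density of $\rho$ is $\partial_1\partial_2C_\theta(U(s_1),U(s_2))\,e^{-s_1-s_2}/(s_1s_2)$. The function $\partial_1\partial_2C_\theta$ is positive, continuous and homogeneous of degree $-1$. The substitution $s_i=x_i/r_i$ and Fatou's lemma give
\[
\liminf\ r_1r_2\,(\log r_1)\,K_{12}(r)\ge\partial_1\partial_2C_\theta(1,1)>0 .
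\]
So $M_{12}(r)\log r_1$ stays bounded away from zero, and \eqref{cross} fails for every $\gamma>0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{efficient}]
Let $\rho$ have density $4we^{-2s_i-2s_j}$ on each two-dimensional coordinate face, and density $e^{-s}/s-2w(d-1)e^{-2s}$ on each axis. The latter is nonnegative because $2se^{-s}<1$. The face $(i,j)$ contributes $w\{v(\lambda_i)+v(\lambda_j)-v(\lambda_i)v(\lambda_j)\}$ to the Laplace exponent. The $i$-th axis contributes $\log(1+\lambda_i)-w(d-1)v(\lambda_i)$. The total is \eqref{good}, and the margins are gamma.

Put $\Delta v(r)=v(r+1)-v(r)=2/\{(2+r)(3+r)\}$. Then
\[
K_i(r)=\log\frac{2+r_i}{1+r_i}-w\,\Delta v(r_i)\sum_{j\ne i}v(r_j),\qquad K_{ij}(r)=w\,\Delta v(r_i)\,\Delta v(r_j)\quad(i\ne j).
\]
Uniformly in the other coordinates, $K_i(r)=r_i^{-1}+O(r_i^{-2})$ and $K_{ii}(r)=r_i^{-2}+O(r_i^{-3})$. Hence $M_{ii}(r)=1+O(r_i^{-1})$, and $M_{ij}(r)=O(r_j^{-2})$ for $i\neq j$. So Theorem~\ref{asym} applies with $\gamma=1/2$ to the class of all designs.

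If $d=2$ and $n_2=0$, Corollary~\ref{vcrm} gives
\[
-\log\E\big[e^{-\lambda\mu_2(0,t]}\mid D\big]=\int_0^t\{\psi(R_1(x),\lambda)-\psi(R_1(x),0)\}\,\alpha(\dd x)-\sum_{x\in\mathcal D_1,\,x\le t}\log\frac{K_1(R_1(x)-1,\lambda)}{K_1(R_1(x)-1,0)} .
\]
The integrand tends uniformly to $\log(1+\lambda)-wv(\lambda)$. Each ratio equals $1-2wv(\lambda)/R_1(x)+O(R_1(x)^{-2})$. Since $\hat\Lambda_1(t)\to\Lambda_1(t)$ in probability, the stated limit follows.
\end{proof}

\end{document}
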